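# A Square-Root Law for the Isolation of Defaults in a Financial Contagion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Eisenberg–Noe model with pro-rata payments, an arbitrarily small shock can put every bank in default. Calafiore, Fracastoro and Proskurnikov observed on examples that lifting the pro-rata rule may isolate the contagion. We ask how much isolation is always possible. Suppose that a shock destroys at most a fraction $\theta$ of the outside assets of each of $n$ banks and makes $k$ of them insolvent. We prove that some clearing matrix has $O(L^2(k+n\sqrt\theta))$ defaults, where $L$ measures the mean length of the chains along which losses travel. The topology and the sizes of the banks are arbitrary, and no cash is injected. For every fixed $L\ge4$, the order $k+n\sqrt\theta$ is optimal. The clearing matrix can be drawn by a lottery under which every claim loses in expectation at most a fraction $8\theta$ of its value. By contrast, minimizing the aggregate loss may put almost every bank in default, however small the shock.

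## 1. Introduction

A bank that cannot meet its obligations passes a loss to its creditors, who may fail in turn. The standard model of this process is due to Eisenberg and Noe [9]. Its payments obey limited liability, the absolute priority of debt, and the pro-rata rule. The last rule spreads a shortfall over all creditors, so in a thinly capitalized network one small failure can reach every bank.

Calafiore, Fracastoro and Proskurnikov [5] drop the pro-rata rule and consider all *clearing matrices* that obey the other two. They minimize the sum of unpaid liabilities and break ties by the Euclidean norm. In their schematic example this reduces the number of defaults from four to one, and their simulations show a similar isolation effect. Non-proportional payments have also been studied as strategic choices [4, 12], and choosing them to minimize the number of defaults is NP-hard [10]. Other works limit defaults by cash injections [13] or portfolio compression [8].

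These results leave open how large the isolation effect is. *If the shock is small, can the network always be cleared so that only a small fraction of the banks default? If so, how small?*

Our first contribution answers this question, up to a constant factor, for networks of bounded depth. Two complete tiers of banks show that a shock of relative size $\theta$ can force a fraction $\sqrt\theta$ of the banks to default. With $h$ tiers one might expect $\theta^{1/h}$, since a set containing a fraction $\alpha$ of each tier typically contains a fraction $\alpha^h$ of the chains of liabilities. We show that the exponent remains $1/2$, for any number of tiers and also in the presence of cycles. The proof rests on a rounding theorem that concentrates a directed flow on few nodes.

Our second contribution concerns the relation between the aggregate loss and the number of defaults. The loss-minimizing clearing matrix may put almost all banks in default when a bounded number of defaults would suffice. Our matrices lose at most $2L$ times the minimum, and a factor of order $L$ is unavoidable.

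Sections 2 and 3 fix the notation and the model. Section 4 presents the square-root law and the rounding algorithm, and compares them with earlier work. Section 5 treats the aggregate loss, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Preliminaries and notation

Inequalities, minima and positive parts $x^+$ of vectors and matrices are taken entrywise, and $\mathbf 1$ is the vector of ones. A nonnegative square matrix $Q$ defines a graph with an arc $(i,j)$ whenever $q_{ij}>0$. A *sink* is a node without outgoing arcs.

A *walk* is a sequence $\gamma=(\gamma_1,\dots,\gamma_t)$, $t\ge1$, of nodes joined by consecutive arcs. Nodes may repeat. We write $|\gamma|=t$ and $q(\gamma)=\prod_{s<t}q_{\gamma_s\gamma_{s+1}}$.

The matrix $Q$ is *substochastic* if $Q\mathbf 1\le\mathbf 1$, and *Schur stable* if its spectral radius is less than one. A substochastic matrix that is not Schur stable has a principal submatrix whose rows all sum to one; see, e.g., [5, Appendix].

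## 3. Financial networks

We use the model of [5]. There is a set $\mathcal V$ of $n$ nodes. Node $i$ owes $\bar p_{ij}\ge0$ to node $j$, with $\bar p_{ii}=0$, and has outside assets $c_i\ge0$ after the shock. Put $\bar p=\bar P\mathbf 1$.

**Definition 1.** A matrix $P$ is a *clearing matrix* if $0\le P\le\bar P$ and $P\mathbf 1=\min(\bar p,\,c+P^\top\mathbf 1)$. Node $i$ *defaults* if $(P\mathbf 1)_i<\bar p_i$.

Let $N(P)$ be the number of defaults and $F_1(P)=\sum_{i,j}(\bar p_{ij}-p_{ij})$ the aggregate loss. Their minima over all clearing matrices are $N^*$ and $F_1^*$. The *two-stage matrix* of [5] is the unique minimizer of $F_1$ with the least Euclidean norm.

Define the vectors of *deficits*, *capital* and *balance-sheet sizes* by
$$
d=(\bar p-c-\bar P^\top\mathbf 1)^+,\qquad e=(c+\bar P^\top\mathbf 1-\bar p)^+,\qquad m=\bar p+e=c+d+\bar P^\top\mathbf 1. \tag{1}
$$
In terms of the write-downs $X=\bar P-P$, the clearing equation reads
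$$
X\mathbf 1=(d-e+X^\top\mathbf 1)^+. \tag{2}
$$
The nodes of $I=\{i:d_i>0\}$ are called *insolvent*. They default under every clearing matrix, and $F_1^*\ge\mathbf 1^\top d$. We assume $k=|I|\ge1$.

Let $\mathcal V_0\supseteq I$ be the set of nodes reachable from $I$. On this set $m>0$, and we put
$$
q_{ij}=\bar p_{ij}/m_i,\qquad \kappa_i=e_i/m_i\qquad(i,j\in\mathcal V_0).
$$
These numbers describe a random walk of a unit of loss. At node $i$ it is absorbed by capital with probability $\kappa_i$, and passes to creditor $j$ with probability $q_{ij}$. By Lemma 1 below, $G=\sum_{t\ge0}Q^t$ is finite. The vector $v=G^\top d$ is positive on $\mathcal V_0$ and satisfies $v=d+Q^\top v$.

**Definition 2.** The *exposure* of node $j$ is $\theta_j=v_j/m_j$, with $\theta_j=0$ outside $\mathcal V_0$. The *exposure* and the *depth* of the network are
$$
\theta=\max_j\theta_j,\qquad L=\max_{i\in I}\,(G\mathbf 1)_i .
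$$

Thus $\theta_j$ is the share of the balance sheet of $j$ that traces back to the deficits. The depth is the largest expected number of visits made by a walk started at an insolvent node. It is a variant of the node depth of Glasserman and Young [11].

**Lemma 1.** *The matrix $Q$ is Schur stable and $\theta\le1$. If no node is insolvent under nominal outside assets $\bar c$, and $c\ge(1-\delta)\bar c$, then $\theta\le\delta$.*

In an acyclic network, $L$ is at most the number of nodes on a longest path. If every non-sink node holds at least a fraction $\eta$ of its balance sheet as capital or as debt to sinks, then $L\le1+1/\eta$.

**Remark 1.** Suppose that only sinks hold capital. By (2), the write-downs of clearing matrices are then exactly the flows $0\le X\le\bar P$ that carry the deficits to the sinks. Pro-rata clearing is the flow $x_{ij}=\theta_i\bar p_{ij}$, under which every non-sink node of $\mathcal V_0$ defaults.

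## 4. Isolation of defaults without the pro-rata rule

### 4.1. The square-root law

**Theorem 1.** *Every financial network satisfies*
$$
N^*\le 32L^2\,\bigl(k+4n\sqrt\theta\,\bigr). \tag{3}
$$
*More precisely, there is a random clearing matrix $P$ with the following properties.*

*(a) No node outside $\mathcal V_0$ defaults, and each $w\in\mathcal V_0$ defaults with probability at most*
$$
128L^2\sqrt\theta+32L\sum_{i\in I}G_{iw}.
$$

*(b) $\mathbb E(\bar p_{ij}-p_{ij})\le8\theta_i\,\bar p_{ij}$ for all $i,j$.*

*(c) $F_1(P)\le2L\,F_1^*$ for every outcome.*

Since (a) holds bank by bank, it also bounds any weighted count of defaults. Property (b) matters for an agreement made in advance: each outcome concentrates the losses, but no creditor is singled out in expectation.

The dependence of (3) on $n$, $k$ and $\theta$ cannot be improved.

**Theorem 2.** *Let $k\ge1$, $n\ge k+3$ and $\theta\in(0,1]$. There is a network with $n$ nodes, $k$ insolvent nodes, exposure $\theta$ and depth $4$ in which*
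$$
N^*\ge k+(n-k-2)\sqrt\theta\ \ge\ \tfrac14\bigl(k+n\sqrt\theta\,\bigr).
$$
*In this network, the pro-rata matrix and the two-stage matrix both have at least $n-2$ defaults.*

Hence, among networks of depth at most $L$, for any fixed $L\ge4$, the worst-case value of $N^*$ is $\Theta(k+n\sqrt\theta)$.

**Remark 2.** Some claims, such as insured deposits, may have to be paid in full. Keep $d$ and $e$ unchanged, and omit these claims when forming $\mathcal V_0$, $m=\bar p+e$ and $Q$. Provided that $Q$ is well defined and Schur stable and that $\theta\le1$, the proof of Theorem 1 applies unchanged. The resulting matrices pay the protected claims in full.

### 4.2. Localized shocks

When exposures are uneven, the maximum under the square root can be replaced by the mean $\bar\theta=\frac1n\sum_j\theta_j$, at the cost of a linear term.

**Theorem 3.** *Every financial network satisfies*
$$
N^*\le32L^2\,\bigl(k+6n\sqrt{\bar\theta}+32n\theta\bigr).
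$$

The first two terms are needed by Theorem 2, and the third by Example 2 below.

### 4.3. Concentrating a flow on few nodes

Both upper bounds follow from a statement about flows. In this subsection, $Q$ is any Schur stable substochastic matrix, $\kappa$ is a vector with $0\le\kappa\le\mathbf 1-Q\mathbf 1$, and $d\ge0$ is a vector with support $I$. As before, $G=\sum_tQ^t$ and $v=G^\top d$.

A *routing* is a matrix $Y\ge0$ of arc flows and a vector $u\ge0$ of absorbed amounts such that
$$
d+Y^\top\mathbf 1=Y\mathbf 1+u .
$$
It *uses* node $w$ if $(Y\mathbf 1)_w>0$.

**Proposition 1.** *Let $H$ be a positive integer with $\sum_{t=0}^{H-1}(Q^t\kappa)_i\ge\frac12$ for all $i\in I$. Let $\bar v>0$ satisfy $\bar v\ge d+Q^\top\bar v$, and let $A,B\ge2$. Algorithm 1 below returns a random routing such that:*

*(i) for every outcome, $y_{jl}\le16AB\,\bar v_jq_{jl}$, $\ u_j\le16AB\,\bar v_j\kappa_j$, and $\sum_{j,l}y_{jl}\le H\,\mathbf 1^\top d$;*

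*(ii) $\mathbb E\,y_{jl}\le8v_jq_{jl}$;*

*(iii) node $w$ is used with probability at most*
$$
4H^2\Bigl(\frac{v_w}{A\,\bar v_w}+\frac1B\Bigr)+16H\sum_{i\in I}G_{iw}.
$$

The algorithm processes the nodes from the largest to the smallest. Number them $1,2,\dots$ so that $\bar v_1\ge\bar v_2\ge\cdots$. Each processed node $w$ receives a random multiplier $z_w\in\{0\}\cup[1,\infty)$, which deletes or amplifies all walks through $w$.

Put $\varepsilon=1/(2H)$ and $\rho=1-\varepsilon$, so that $\rho^H\ge\frac12$. For a walk $\gamma$ from $i$ to $j$ and for $\lambda\in\{\rho,1,1/\rho\}$, let
$$
\nu(\gamma)=d_i\,q(\gamma),\qquad \mu(\gamma)=q(\gamma)\,\kappa_j,\qquad W_\lambda(\gamma)=\prod_{w}(\lambda z_w).
$$
The product runs over the *distinct* nodes of $\gamma$ processed so far. The algorithm tracks the following sums over walks with $|\gamma|\le H$, for all nodes $j$ and all $i\in I$:
$$
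\begin{aligned}
f_j&=\frac1{\bar v_j}\sum_{\gamma\text{ ends at }j}\nu(\gamma)W_\rho(\gamma),
& g_j&=\sum_{\gamma\text{ starts at }j}\mu(\gamma)W_\rho(\gamma),\\
b_i&=\sum_{\gamma\text{ starts at }i}\mu(\gamma)W_1(\gamma),
& h_i&=\sum_{\gamma\text{ starts at }i}\mu(\gamma)W_{1/\rho}(\gamma).
\end{aligned}
$$
A superscript $(w)$ restricts a sum to the walks that contain $w$. The *score* of node $w$ is
$$
R_w=\frac1\varepsilon\left[\sum_{j\le w}\left(\frac{f_j^{(w)}}{A-f_j}+\frac{g_j^{(w)}}{B-g_j}\right)+\sum_{i\in I}\frac{2\,b_i^{(w)}}{h_i-\frac14}\right]. \tag{4}
$$

**Algorithm 1 (concentration of a flow).**

1. For $w=1,2,\dots$ in turn, compute $r_w=\min(1,R_w)$ from the current sums. Set $z_w=1/r_w$ with probability $r_w$, and $z_w=0$ otherwise.
2. For each $i\in I$ and each walk $\gamma$ from $i$ with $|\gamma|\le H$, send the amount $d_i\,\mu(\gamma)W_1(\gamma)/b_i$ along $\gamma$ and absorb it at the last node.

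The square root arises because the amplification of an arc $(j,l)$ is controlled by just two factors, $f_j$ and $g_l$, however long the walks are. The scores keep $f_j<A$, $g_l<B$ and $h_i>\frac14$ for every outcome. By a maximum principle, only the nodes $j\le w$ need to appear in (4). These are at least as large as $w$, which keeps the scores small.

The algorithm can be made deterministic.

**Proposition 2.** *For an acyclic network, a clearing matrix obeying the bound (3) can be found deterministically by polynomially many real arithmetic operations and one linear program. For an arbitrary network, the same holds with the bound $32L^2(k+8Ln\sqrt\theta)$.*

Theorem 1 also has a purely combinatorial consequence.

**Corollary 1.** *Suppose that a directed multigraph on $n$ vertices has $K$ arc-disjoint paths from $s$ to $t\ne s$, with $\ell$ vertices each on average. For every integer $1\le K'\le K$, it has $K'$ arc-disjoint paths from $s$ to $t$ whose union has at most $1+32\ell^2(1+4n\sqrt{K'/K})$ vertices.*

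### 4.4. Discussion: Theorem 1 and Proposition 1 vs. previously known results

*Clearing.* The evidence for isolation in [5] is numerical. Friedetzky et al. [10, Theorem 1] prove that minimizing the number of bankruptcies under freely chosen fractional payments is NP-hard, even for a single period and an acyclic graph whose longest path has length four. To our knowledge, no general bound on $N^*$ that improves on the pro-rata count in terms of the shock size was known. Theorem 1 gives one of the optimal order, without requiring any individual bank to hold a capital buffer.

*Sampling in graphs.* For one source and two tiers, the square root comes from a folklore averaging argument: a random fraction $\alpha$ of each side of a bipartite graph spans a fraction $\alpha^2$ of its edges on average. The closest general result is due to Censor-Hillel, Ghaffari and Kuhn [7], sharpened in [6]. Sampling the vertices of a sufficiently connected undirected graph independently at rate $\alpha$ preserves a fraction of order $\alpha^2$ of its vertex connectivity. For flows between prescribed terminals, independent sampling fails (Example 3). Proposition 1 recovers the quadratic law for directed, capacitated flows by correlating the choices.

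Benczúr and Karger [3] sample edges of undirected graphs. Andoni, Gupta and Krauthgamer [1] sample vertices in graphs whose non-terminals form an independent set. Proposition 1 allows arbitrary arcs between non-terminals and meets every demand exactly. It loses no factor $\log n$ or $\log k$.

*Method.* The reciprocal barriers in (4) are inspired by Batson, Spielman and Srivastava [2]. The sums over weighted walks are partition functions of the kind used for directed polymers. Proposition 2 uses Raghavan's method of pessimistic estimators [14].

### 4.5. Examples

**Example 1.** Take $k$ source nodes, two tiers of $M$ banks each, and a sink.

- Each source owes $1/(kM)$ to each bank of the first tier.
- Each bank of the first tier owes $1/M^2$ to each bank of the second tier.
- Each bank of the second tier owes $1/M$ to the sink.

Only the sources have outside assets, and the shock lowers them from $1/k$ to $(1-\theta)/k$. This is the network behind Theorem 2. For $k=1$, $M=100$ and a shock of $1\%$, both the pro-rata matrix and the two-stage matrix have $201$ defaults. Routing the loss through ten banks of each tier gives $21$ defaults, which is optimal, with the same aggregate loss.

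**Example 2.** A source with outside assets $1-\theta$ owes $1/M$ to each of $M$ banks. Each of these has outside assets $1$ and owes $1+1/M$ to a sink. The exposure is $\theta$, the depth is $3$, and $\bar\theta=2\theta/n$. The source must write down at least $\theta M$ claims, and their holders have no capital. Hence $N^*\ge\theta(n-2)$, although $n\sqrt{\bar\theta}=\sqrt{2\theta n}$.

**Example 3.** Join a source to a sink by many disjoint chains of $h$ banks without capital. Sampling banks independently at rate $\alpha$ preserves on average only a fraction $\alpha^h$ of the chains. Here one must select whole chains, whereas in Example 1 a random fraction $\theta$ of the paths meets almost every bank when $M$ is large.

Chains also show that (3) must depend on the depth. Take $k$ disjoint chains of $L$ nodes, each with an insolvent first node and capital only at its last node. Then $N^*=k(L-1)$, however small the shock.

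## 5. Aggregate loss versus number of defaults

In Example 1, the two-stage matrix fails to isolate the shock only because of its tie-breaking. In general, no choice among the minimizers of $F_1$ is enough.

**Proposition 3.** *Let $L\ge4$ and $M\ge1$ be integers, and let $0<\theta\le\frac12$. There is a network with $n=M+L$ nodes, one insolvent node, exposure $\theta$ and depth at most $L$ in which:*

*(a) $N^*\le L-1$;*

*(b) the unique minimizer of $F_1$ has $n-L+1$ defaults;*

*(c) every clearing matrix with at most $M/2$ defaults has $F_1(P)\ge\frac{L+1}4F_1^*$.*

For small $\theta$ and large $M$, the right-hand side of (3) is below $M/2$. Thus the factor $2L$ in Theorem 1(c) is optimal up to a constant.

## 6. Conclusions

Lifting the pro-rata rule lowers the worst-case number of defaults in networks of bounded depth from almost $n$ to the order $k+n\sqrt\theta$. Reaching this order may require a larger aggregate loss, by a factor proportional to the depth.

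The result is a scaling law. Its constants are not optimized, and (3) is informative only for very small exposures. We have also not determined the optimal dependence on $L$. The coefficient of $k$ lies between $L-1$ and $32L^2$, and we do not know whether the coefficient of $n\sqrt\theta$ must grow with $L$ at all. Finally, like the scheme of [5], the construction requires an authority that knows the whole network.

## References

[1] A. Andoni, A. Gupta, and R. Krauthgamer, *Towards (1+ε)-approximate flow sparsifiers*, arXiv:1310.3252.

[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[3] A. Benczúr and D. R. Karger, *Randomized approximation schemes for cuts and flows in capacitated graphs*, arXiv:cs/0207078.

[4] N. Bertschinger, M. Hoefer, and D. Schmand, *Flow allocation games*, arXiv:1908.01714.

[5] G. C. Calafiore, G. Fracastoro, and A. V. Proskurnikov, *Optimal clearing payments in a financial contagion model*, arXiv:2103.10872.

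[6] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn, *Tight bounds on vertex connectivity under sampling*, ACM Trans. Algorithms, 13 (2017).

[7] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, *A new perspective on vertex connectivity*, arXiv:1304.4553.

[8] G. Csáji, R.-I. Mateiu, A. Popa, and I. Schlotter, *Optimal portfolio compression for priority-proportional clearing with defaulting costs*, arXiv:2603.27155.

[9] L. Eisenberg and T. H. Noe, *Systemic risk in financial systems*, Management Science, 47 (2001), pp. 236–249.

[10] T. Friedetzky, D. C. Kutner, G. B. Mertzios, I. A. Stewart, and A. Trehan, *Payment scheduling in the interval debt model*, arXiv:2403.02198.

[11] P. Glasserman and H. P. Young, *How likely is contagion in financial networks?*, J. Banking & Finance, 50 (2015), pp. 383–399.

[12] P. Kanellopoulos, M. Kyropoulou, and H. Zhou, *Financial network games*, arXiv:2107.06623.

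[13] Z. Li and I. Pollak, *Sparsifying defaults: optimal bailout policies for financial networks in distress*, arXiv:1209.3982.

[14] P. Raghavan, *Probabilistic construction of deterministic algorithms: approximating packing integer programs*, J. Comput. System Sci., 37 (1988), pp. 130–143.

## 7. Appendix

### 7.1. Technical preliminaries

The first lemma turns a routing into a clearing matrix. Its proof is the perturbation argument used in [5] for optimal clearings.

**Lemma 2.** *Let $(Y,u)$ be a routing of the deficits (1) with $Y\le\bar P$ and $u\le e$. Then there is a clearing matrix $P\ge\bar P-Y$. In particular, only nodes used by the routing default under $P$.*

**Proof.** The matrix $P^0=\bar P-Y\ge0$ satisfies
$$
c+(P^0)^\top\mathbf 1-P^0\mathbf 1=e-d-Y^\top\mathbf 1+Y\mathbf 1=e-u\ge0 .
$$
Let $P$ maximize the sum of its entries subject to $P^0\le P\le\bar P$ and $P\mathbf 1\le c+P^\top\mathbf 1$. If $(P\mathbf 1)_i<\min(\bar p,c+P^\top\mathbf 1)_i$ for some $i$, then some entry $p_{ij}<\bar p_{ij}$ can be increased slightly without violating any constraint. This contradicts maximality. ∎

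The second lemma describes one step of the algorithm.

**Lemma 3.** *Let $0<\varepsilon<1$, $\rho=1-\varepsilon$ and $r\in[0,1]$. Let $z$ equal $1/r$ with probability $r$, and $0$ otherwise. Let $D>0$ and $x\ge0$, and assume $x\le\varepsilon rD$ if $r<1$. Put*
$$
D_-=D+x-\rho zx,\qquad D_+=D-x+zx/\rho .
$$
*Then $D_-$ and $D_+$ are positive, and each of*
$$
\mathbb E\frac1{D_-},\qquad \mathbb E\frac{\rho z}{D_-},\qquad \mathbb E\frac1{D_+},\qquad \mathbb E\frac z{D_+}
$$
*is at most $1/D$.*

**Proof.** If $r=1$, then $z=1$ and $D_\pm\ge D$. If $r=0$, then $x=z=0$. Otherwise, scale so that $D=1$ and put $t=x/r\in[x,\varepsilon]$.

The variable $D_-$ equals $1+x$ when $z=0$, and equals $a=1+x-\rho t\ge\rho$ when $z=1/r$. Hence
$$
\mathbb E\frac1{D_-}=\frac{1-r}{1+x}+\frac ra=\frac{a+\rho x}{a+ax}\le1,\qquad \mathbb E\frac{\rho z}{D_-}=\frac\rho a\le1 .
$$
The variable $D_+$ equals $1-x>0$ when $z=0$, and equals $a'=1-x+t/\rho\in[1,1/\rho]$ when $z=1/r$. Hence
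$$
\mathbb E\frac1{D_+}=\frac{1-r}{1-x}+\frac r{a'}=\frac{a'-x/\rho}{a'-a'x}\le1,\qquad \mathbb E\frac z{D_+}=\frac1{a'}\le1 .\qquad∎
$$

The third lemma is the maximum principle.

**Lemma 4.** *Consider the moment just before node $w$ is processed, and let $\tau\ge0$. If $f_j^{(w)}\le\tau(A-f_j)$ for all $j\le w$, then this holds for all $j$. The same is true of the inequalities $g_j^{(w)}\le\tau(B-g_j)$.*

**Proof.** Fix $j>w$ and let $S=\{1,\dots,w\}$. For $l\in S$, put $a_l=(\bar v_l/\bar v_j)\sum_\sigma q(\sigma)$. The sum runs over the walks $\sigma$ from $l$ to $j$, of any length, that have no node in $S$ after the first. Put $a_0=\bar v_j^{-1}\sum_\gamma\nu(\gamma)$, summed over the walks of any length that end at $j$ and avoid $S$.

Let $\bar d=\bar v-Q^\top\bar v\ge d$. Then $\bar v=G^\top\bar d$, so each entry of $\bar v$ is the sum of $\bar d_{\gamma_1}q(\gamma)$ over all walks ending at that node. Cutting the walks that end at $j$ at their last visit to $S$ gives $a_0+\sum_{l\in S}a_l\le1$.

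Cut the walks counted in $f_j$ in the same way. The initial piece has at most $H$ nodes. It has the same weight $W_\rho$ as the whole walk, and it contains $w$ whenever the whole walk does. Walks avoiding $S$ have weight one. Therefore
$$
f_j\le a_0+\sum_{l\in S}a_lf_l,\qquad f_j^{(w)}\le\sum_{l\in S}a_lf_l^{(w)} .
$$
Since $A\ge1$, the first inequality gives $A-f_j\ge\sum_{l\in S}a_l(A-f_l)$. The second then gives $f_j^{(w)}\le\tau(A-f_j)$.

For $g_j$, cut each walk at its first visit to $S$. Now let $a_l$ be the probability that the chain with transition matrix $Q$, started at $j$, first enters $S$ at $l$, and let $a_0=1-\sum_{l\in S}a_l$. The two displayed inequalities hold with $g$ in place of $f$, and the conclusion follows as before. ∎

### 7.2. Proofs of the main results

**Proof of Lemma 1.** If $Q$ is not Schur stable, there is a nonempty $U\subseteq\mathcal V_0$ with $m_i=\sum_{j\in U}\bar p_{ij}$ for all $i\in U$. Summing $m=c+d+\bar P^\top\mathbf 1$ over $U$ gives
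$$
\sum_{j\in U}(c_j+d_j)+\sum_{i\notin U,\ j\in U}\bar p_{ij}=0 .
$$
So $U$ contains no insolvent node and no arc enters it. This contradicts $U\subseteq\mathcal V_0$.

On $\mathcal V_0$, equation (1) gives
$$
m\ge c+d+Q^\top m. \tag{5}
$$
Hence $m\ge G^\top(c+d)\ge v$, and $\theta\le1$. Under the last hypothesis, each $i\in I$ has $0<c_i+d_i=\bar p_i-(\bar P^\top\mathbf 1)_i\le\bar c_i$. Thus $d_i/(c_i+d_i)\le1-c_i/\bar c_i\le\delta$. It follows that $v=G^\top d\le\delta\,G^\top(c+d)\le\delta m$. ∎

**Proof of Proposition 1.** Since $\rho^H\ge\frac12$, at all times
$$
h_i\le2b_i,\qquad h_i^{(w)}\le2b_i^{(w)}. \tag{6}
$$

*Step 1: the barriers are never crossed.* Call $A-f_j$, $B-g_j$ and $h_i-\frac14$ the *gaps*. Initially all weights equal one, so $f_j\le v_j/\bar v_j\le1$, $g_j\le1$ and $h_i\ge\frac12$. The initial gaps are therefore at least $A/2$, $B/2$ and $\frac14$, respectively.

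Suppose that all gaps are positive just before $w$ is processed. If $r_w<1$, each fraction in the bracket of (4) is at most $\varepsilon r_w$. Lemma 4 and (6) then give, for *all* nodes $j$ and all $i\in I$,
$$
f_j^{(w)}\le\varepsilon r_w(A-f_j),\qquad g_j^{(w)}\le\varepsilon r_w(B-g_j),\qquad h_i^{(w)}\le\varepsilon r_w\bigl(h_i-\tfrac14\bigr).
$$
Processing $w$ replaces $f_j$ by $f_j-f_j^{(w)}+\rho z_wf_j^{(w)}$. So the gap $D=A-f_j$ becomes $D_-$ of Lemma 3, with $x=f_j^{(w)}$. The same holds for $B-g_j$ with $x=g_j^{(w)}$. The gap $h_i-\frac14$ becomes $D_+$, with $x=h_i^{(w)}$. Lemma 3 applies whether or not $r_w<1$, so all gaps remain positive.

*Step 2: the scores are supermartingales.* Fix a walk $\gamma$, a node $j$ and $i\in I$. As the nodes are processed, each of
$$
\frac{W_\rho(\gamma)}{A-f_j},\qquad\frac{W_\rho(\gamma)}{B-g_j},\qquad\frac{W_1(\gamma)}{h_i-\frac14}
$$
is a supermartingale. Indeed, if the processed node is not on $\gamma$, the numerator is unchanged, and we use the first or third bound of Lemma 3. If it is on $\gamma$, we use the second or fourth.

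Each $R_w$ is a linear combination of these ratios with fixed nonnegative coefficients, so it is a supermartingale too. Writing $R_w^0$ for its initial value, we obtain
$$
\Pr(z_w>0)=\mathbb E\,r_w\le R_w^0 .
$$

*Step 3: the initial scores.* For $j\le w$ we have $\bar v_j\ge\bar v_w$. Cutting walks at a visit to $w$ shows that initially
$$
\sum_{j\le w}f_j^{(w)}\le\sum_{j\le w}\frac{v_w}{\bar v_j}\sum_{t=0}^{H-1}(Q^t)_{wj}\le H\,\frac{v_w}{\bar v_w},
$$
because $Q$ is substochastic. Similarly, because $Q^\top\bar v\le\bar v$,
$$
\sum_{j\le w}g_j^{(w)}\le\sum_{j\le w}\sum_{t=0}^{H-1}(Q^t)_{jw}\le\frac1{\bar v_w}\sum_{t=0}^{H-1}\sum_j\bar v_j(Q^t)_{jw}\le H .
$$
Also $b_i^{(w)}\le G_{iw}$. With the initial gaps from Step 1,
$$
R_w^0\le2H\Bigl(\frac{2Hv_w}{A\bar v_w}+\frac{2H}B+8\sum_{i\in I}G_{iw}\Bigr).
$$
No flow is sent through a node with $z_w=0$. This proves (iii).

*Step 4: the routing.* At the end, $b_i\ge h_i/2>\frac18$. The amounts sent from $i$ sum to $d_i$, so they define a routing. Each walk has fewer than $H$ arcs, so $\sum y_{jl}\le H\,\mathbf 1^\top d$. The amount on a walk $\gamma$ from $i$ is at most $8d_i\mu(\gamma)W_1(\gamma)$.

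Each traversal of an arc $(j,l)$ splits $\gamma$ into a walk $\gamma'$ ending at $j$ and a walk $\gamma''$ starting at $l$. These satisfy $|\gamma'|+|\gamma''|\le H$ and $d_i\mu(\gamma)=\nu(\gamma')\,q_{jl}\,\mu(\gamma'')$. Every multiplier satisfies $z_w\le z_w^2$. Hence, even if $\gamma'$ and $\gamma''$ share nodes,
$$
W_1(\gamma)\le W_1(\gamma')W_1(\gamma'')\le\rho^{-H}\,W_\rho(\gamma')W_\rho(\gamma'')\le2\,W_\rho(\gamma')W_\rho(\gamma'').
$$
Summing over the pairs $(\gamma',\gamma'')$ gives
$$
y_{jl}\le16\,\bar v_jf_j\,q_{jl}\,g_l\le16AB\,\bar v_jq_{jl}.
$$
Likewise, $W_1(\gamma)\le2W_\rho(\gamma)$ gives $u_j\le16\bar v_jf_j\kappa_j\le16AB\,\bar v_j\kappa_j$. This proves (i).

Each $z_w$ has conditional mean at most one, so $\mathbb E\,W_1(\gamma)\le1$. The same splitting gives
$$
\mathbb E\,y_{jl}\le8\sum_{\gamma',\gamma''}\nu(\gamma')\,q_{jl}\,\mu(\gamma'')\le8v_jq_{jl},
$$
which is (ii). ∎

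**Proof of Theorem 1.** Suppose first that $\theta\le1/64$, and put $H=\lfloor2L\rfloor$. By Markov's inequality, the walk from $i\in I$ makes more than $H$ visits with probability at most $L/(H+1)\le\frac12$. So Proposition 1 applies on $\mathcal V_0$ with $\bar v=v$ and $A=B=1/(4\sqrt\theta)\ge2$.

Since $16AB=1/\theta$ and $v\le\theta m$, the routing satisfies $y_{jl}\le m_jq_{jl}=\bar p_{jl}$ and $u_j\le m_j\kappa_j=e_j$. Extend it by zero outside $\mathcal V_0$ and apply Lemma 2. Then (a) follows from (iii) and $H\le2L$. Statement (b) follows from (ii), because $v_jq_{jl}=\theta_j\bar p_{jl}$. Statement (c) follows from (i) and $F_1^*\ge\mathbf 1^\top d$.

If $\theta>1/64$, apply Lemma 2 to the routing $y_{jl}=\theta_j\bar p_{jl}$, $u_j=\theta_je_j$. The probability bound in (a) then exceeds one, and (b) is immediate. Statement (c) follows from $\sum y_{jl}\le\mathbf 1^\top v=d^\top G\mathbf 1\le L\,\mathbf 1^\top d$.

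Finally, sum (a) over $w$ and use $\sum_wG_{iw}\le L$. This bounds $\mathbb E\,N(P)$ by the right-hand side of (3). ∎

**Proof of Theorem 2.** Use Example 1 with $M=\lfloor(n-k-1)/2\rfloor$, adding an isolated node if necessary. Each source has deficit $\theta/k$, only the sink holds capital, $v=\theta m$, and $L=4$.

By Remark 1, the write-downs on each of the three layers of arcs sum to $\theta$ under every clearing matrix. If an arc between the tiers is written down, both of its endpoints default. Let $M_1$ and $M_2$ be the numbers of defaults in the two tiers. Then $M_1M_2/M^2\ge\theta$, so
$$
M_1+M_2\ge2M\sqrt\theta\ge(n-k-2)\sqrt\theta .
$$
Adding the $k$ sources gives the first inequality. The second follows from $(k+2)\sqrt\theta\le3k$.

The pro-rata matrix and the two-stage matrix are each unique here, so they are invariant under permutations of the sources and of each tier. They therefore write down all arcs of a layer by the same positive amount. Hence $k+2M\ge n-2$ nodes default. ∎

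**Proof of Theorem 3.** The bound exceeds $n$ if $\theta>1/128$, so assume $\theta\le1/128$. Take $H=\lfloor2L\rfloor$ and $\bar v=v+\theta m$. By (5), $\bar v\ge d+Q^\top\bar v$. Also $\bar v\le2\theta m$ and $v_w/\bar v_w\le\theta_w/\theta$. Put
$$
A=\max\Bigl(2,\ \frac{\sqrt{\bar\theta/32}}{\theta}\Bigr),\qquad B=\frac1{32\theta A}=\min\Bigl(\frac1{64\theta},\ \frac1{\sqrt{32\bar\theta}}\Bigr)\ge2 .
$$
Then $16AB\,\bar v\le m$, so Lemma 2 applies to the routing of Proposition 1. The expected number of defaults is at most
$$
4H^2\Bigl(\frac{n\bar\theta}{\theta A}+\frac nB\Bigr)+16HkL\ \le\ 16L^2\Bigl(2n\sqrt{32\bar\theta}+64n\theta\Bigr)+32L^2k .
$$
The claim follows from $\sqrt{32}<6$. ∎

**Proof of Proposition 2.** If $\theta>1/64$ or $L>n$, any clearing matrix obeys the bounds. Otherwise, use the parameters from the proof of Theorem 1. After $s$ steps of Algorithm 1, let
$$
\Phi=|\{w\le s:z_w>0\}|+\sum_{w>s}R_w .
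$$
The scores are supermartingales and $r_w\le R_w$, so $\Phi$ is a supermartingale. At each step, choose an outcome of positive probability that does not increase $\Phi$. The final routing satisfies Proposition 1(i) and uses at most $\sum_wR_w^0$ nodes. Lemma 2 completes it by one linear program.

In an acyclic graph no walk repeats a node. All the sums, and the final flows, can therefore be computed by dynamic programming over the length of the walk. A sum with superscript $(w)$ is the full sum minus its value with $w$ deleted. This proves the first statement.

For a general graph, take copies $(j,t)$, $1\le t\le H$, of each node. Give the arc from $(j,t)$ to $(l,t+1)$ the probability $q_{jl}$, and give $(j,t)$ the absorption probability $\kappa_j$. Place $d_i$ at $(i,1)$ and discard unreachable copies. This system is acyclic and satisfies the hypothesis of Proposition 1 with the same $H$. The expected number of visits from each source is still at most $L$.

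Its vector $v'$ satisfies $\sum_tv'_{(j,t)}\le v_j$. So the routing obtained with $\bar v=v'$, summed over copies, satisfies $Y\le\bar P$ and $u\le e$. There are at most $2Ln$ copies, which gives the second bound. ∎

**Proof of Corollary 1.** Let $\bar p_{ij}$ be the number of arcs from $i$ to $j$ on the given paths. Put $c_s=K-K'$, and $c_j=0$ for $j\ne s$. Then $s$ is the only insolvent node, $d_s=K'$, and only the sink $t$ holds capital. Moreover, $m_j$ is the number of paths through $j$, and $v=(K'/K)m$. Hence $\theta=K'/K$ and $L=\mathbf 1^\top v/K'=\ell$.

By Theorem 1 and Remark 1, a flow of value $K'$ from $s$ to $t$, with capacities $\bar P$, is supported on a vertex set of the stated size. The capacities are integers, so this set also supports an integral flow of value $K'$. That flow contains the required paths. ∎

**Proof of Proposition 3.** Let a source with outside assets $1-\theta$ owe $\theta/M$ to each of $M$ small banks, each of which owes $\theta/M$ to a sink. Join the source to the sink also by a chain with $L-2$ intermediate banks and liability $1-\theta$ on each arc. No other node has outside assets. The source has deficit $\theta$, only the sink holds capital, $v=\theta m$, and every path has at most $L$ nodes.

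By Remark 1, a clearing matrix routes some amount $a\in[0,\theta]$ through the small banks and $\theta-a$ along the chain. Every such $a$ is feasible, because $\theta\le1-\theta$. The aggregate loss is $2a+(L-1)(\theta-a)$.

The choice $a=0$ gives (a). The loss is least only at $a=\theta$, where it equals $2\theta$ and the source and all $M$ small banks default. This gives (b). If at most $M/2$ nodes default, then $a\le\theta/2$, and the loss is at least $(L+1)\theta/2$. This gives (c). ∎
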